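# Expectile Regression With Few Complete Cases: When Incomplete Records Remove the Cost of Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In a large database, a response and $p$ covariates may be recorded for all $N$ individuals while one further covariate is recorded for only about $m$ of them. We ask how large $m$ must be to estimate the coefficient of that covariate in a linear expectile model. Suppose that the covariate is bounded and not determined by the others, that the errors are independent of the covariates, that missingness follows an unknown logistic model, and that the errors and linear predictors are sub-Gaussian. We construct an estimator that is consistent whenever $m\to\infty$, $m/N\to0$ and $p/N\to0$. No relation between $m$ and $p$ is needed, and there is no sparsity assumption or model for the covariates. If $N\ge pm^3$ and the coefficient is bounded away from zero, the rate is $m^{-1/2}$. Lower bounds show that the three structural assumptions cannot simply be dropped. With a Gaussian missing covariate, with two missing covariates, or with only a conditional mean restriction, order $\sqrt p$ complete cases are necessary. With only a conditional expectile restriction at a level other than $1/2$, $p^{1-o(1)}$ complete cases are necessary, however many incomplete records are available.

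**INDEX TERMS** Errors in variables, expectile regression, high-dimensional data, minimax lower bound, missing at random, multicalibration.

## I. INTRODUCTION

Large surveys and biobanks contain many variables that are recorded for everyone and a few that are costly or sensitive. The number of complete cases can then be much smaller than the number of variables for which the analyst wishes to adjust. A regression on the complete cases, weighted or not, has no unique solution in this situation.

Expectile regression, introduced by Newey and Powell [13], is based on the loss

$$\rho_\tau(u)=|\tau-I(u\le0)|\,u^2,\qquad \tau\in(0,1).\tag{1.1}$$

Pan, Liu and Cai [15] combined this loss with logistic inverse probability weights and the surrogate method of Jordan *et al.* [7]. Their theory concerns a fixed number of bounded covariates, identically distributed errors, and selection probabilities bounded away from zero. They close by asking how the partial information in incomplete records can be used when the missing rate is very high.

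In fixed dimension, the theory of Robins *et al.* [18] shows how incomplete records reduce the asymptotic variance. Without sparsity, results in growing dimension tie the number of fully observed records to the dimension. Chang and Kuchibhotla [2] obtain normal limits for regression coefficients from $m$ complete records when $p\log^2m=o(m)$. Celentano and Wainwright [1] and Chen *et al.* [3] treat missing responses when the dimension is proportional to the sample size, principally for Gaussian covariates. If the covariance of the covariates is known, second-order statistics estimate residual variances from $m\gg\sqrt p$ records, and this order cannot be improved [4], [11], [21]. Risebrow and Berrett [17] study missing covariates together with additional unlabelled records.

In this paper, we show that incomplete records can remove the dependence of $m$ on $p$ altogether. This happens when a single bounded covariate is missing and the errors are independent of the covariates, under the tail and nondegeneracy conditions of Section III. The $p$ nuisance coefficients of the regression and the $p$ nuisance coefficients of the missingness model are never estimated. To our knowledge, no earlier result gives consistency with a dimension-free number of complete cases in this model. We also determine the cost of giving up independent errors. With data missing completely at random, unlimited incomplete records and bounded leverage, the required number of complete cases becomes $p^{1/2+o(1)}$ for $\tau=1/2$ and $p^{1+o(1)}$ for every other $\tau$.

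Several ingredients are borrowed. Geary [5] and Reiersøl [16] showed that non-normality identifies the slope in an errors-in-variables model, and related cumulant methods handle linear latent confounding [10]. Lewbel [12] obtained instruments from heteroscedasticity. Our first stage is a multicalibration algorithm in the sense of [6], applied to moments as in [8]. Kim *et al.* [9] observed that multicalibration can replace a propensity model. The link between rare logistic selection and exponential tilting is also known [14]. What is new is a pair of estimating equations that remain valid for an arbitrary conditional law of the missing covariate, together with a proof that they cannot both be uninformative.

Section II describes the model and the estimator. Section III states the results, and Section IV gives the first-stage algorithm. Section V discusses limitations. All proofs are in the Appendix.

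## II. DESIGN AND ESTIMATION

Consider $N$ independent copies of $(Y,W,T,R)$. The response $Y$ and the vector $W\in\mathbb R^p$ are always observed, and $T$ is observed when $R=1$. The linear expectile model is

$$Y=W^{\mathrm T}\alpha+\beta T+\epsilon,\tag{2.1}$$

where the $\tau$th expectile of $\epsilon$ given $(W,T)$ is zero. The target is $\beta$. The covariate $T$ is missing at random, with

$$\operatorname{logit}P(R=1\mid Y,W,T)=\log\pi_0+W^{\mathrm T}\gamma_W+\gamma Y.\tag{2.2}$$

All of $\alpha,\pi_0,\gamma_W$ and $\gamma$ are unknown. We write

$$g=W^{\mathrm T}\alpha,\qquad \ell=W^{\mathrm T}\gamma_W,\qquad m=N\,P(R=1).$$

To see the idea, suppose that $\epsilon$ is independent of $(W,T)$ and that the law of $Y$ given $W$ is known. For $j\ge2$, the conditional cumulants of order $j$ satisfy

$$\operatorname{cum}_j(Y\mid W)=\beta\operatorname{cum}(T,Y,\ldots,Y\mid W)+\operatorname{cum}_j(\epsilon).$$

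If the left side varies with $W$, it serves as an instrument for $\beta$. If no such cumulant varies and $\beta\ne0$, then $\eta=T-\mathrm E[T\mid W]$ has conditional moments that do not depend on $W$. In that case

$$T=\eta+\mathrm E[T\mid W],\qquad Y-\mathrm E[Y\mid W]=\beta\eta+\epsilon-\mathrm E\epsilon$$

behaves as an errors-in-variables model, with the unknown high-dimensional function $\mathrm E[T\mid W]$ as the measurement error. Its slope is identified unless $\eta$ is Gaussian, and a nondegenerate bounded variable is not Gaussian.

The conditional law of $Y$ cannot in fact be learned without further assumptions. It turns out that learned functions which imitate its first few moments are enough.

Fix $v\in(0,1/2]$ and an even integer $J$ such that

$$v^{J/2}(J-1)!!\ge2.\tag{2.3}$$

Split the sample into two halves. From the pairs $(Y_i,W_i)$ in the first half, Algorithm 1 produces functions $\mu_1(W),\ldots,\mu_J(W)$. They stand in for $\mathrm E[Y^j\mid W]$, but need not be close to these conditional moments.

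Let $U=Y-\mu_1(W)$, and let $\mathcal I$ index the complete cases in the second half. Define

$$\widehat\gamma=\arg\min_{|u|\le2B}\sum_{i\in\mathcal I}e^{-uU_i},\qquad \widehat{\mathrm E}\phi=\frac{\sum_{i\in\mathcal I}e^{-\widehat\gamma U_i}\phi(Y_i,W_i,T_i)}{\sum_{i\in\mathcal I}e^{-\widehat\gamma U_i}},\tag{2.4}$$

where $B$ is the constant in Section III. Let $\widehat{\operatorname{Var}}$ and $\widehat{\operatorname{Cov}}$ refer to this weighted law.

All power series in this paper are formal and are truncated after total degree $J$. Define $\kappa_j$ and $Q_j$ by

$$\mu(z)=1+\sum_{j=1}^J\frac{\mu_jz^j}{j!},\qquad \log\mu(z)=\sum_{j=1}^J\frac{\kappa_jz^j}{j!},\qquad \frac{e^{zY}}{\mu(z)}=\sum_{j=0}^J\frac{Q_jz^j}{j!}.$$

Thus $\kappa_j$ and $Q_j$ are fixed polynomials in $(Y,\mu_1,\ldots,\mu_J)$. The two families of estimating functions are

$$\widehat A_j(b)=b\,\widehat{\operatorname{Cov}}(\kappa_j,TQ_{j-1})-\widehat{\operatorname{Var}}(\kappa_j),\qquad 2\le j\le J,\tag{2.5}$$

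$$\widehat D_j(b)=\left(\partial_s^2\partial_t^{j-2}-\partial_s\partial_t^{j-1}\right)\log\widehat{\mathrm E}\left[\frac{e^{sbT+tY}}{\mu(s+t)}\right]\Bigg|_{s=t=0},\qquad 3\le j\le J.\tag{2.6}$$

Collect them in a vector $\widehat\Psi(b)$. Each entry is a polynomial in $b$ and in a fixed number of weighted averages. With $\widehat\lambda=\widehat{\mathrm E}[TU]$, the proposed estimator is

$$\widehat\beta=\arg\min_{b\in\widehat{\mathcal B}}\|\widehat\Psi(b)\|_2,\qquad \widehat{\mathcal B}=\{u\widehat\lambda:\ 1/2\le u\le2/v\}.\tag{2.7}$$

Ties are broken arbitrarily, and $\widehat\beta=0$ if $\mathcal I$ is empty.

## III. ASYMPTOTIC PROPERTIES

The law of the data, including $p$ and $m$, may change with $N$. Put

$$\delta_N=m^{-1/2}+m/N+(p/N)^{1/6}.$$

For a fixed constant $B\ge1$, we use the following conditions.

(C1) $T$ is scalar, $|T|\le1$, $\mathrm E\operatorname{Var}(T\mid W)\ge1/B$, and $|\beta|\le B$.

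(C2) $\epsilon$ is independent of $(W,T)$.

(C3) $\mathrm E\exp(Z^2/B^2)\le2$ for each of $Z=g,\ell,\epsilon$, and $\operatorname{Var}(\epsilon)\ge1/B$.

(C4) Model (2.2) holds with $|\gamma|\le B$ and $0<\pi_0\le1$.

Nothing else is assumed about the law of $W$ or the law of $T$ given $W$. Under (C2), the slope $\beta$ is the same at every expectile level.

*Theorem 1:* For every $B$ there is a $v\in(0,1/2]$ with the following property. Let $J$ be a fixed even integer satisfying (2.3). Along any sequence of laws satisfying (2.1) and (C1)–(C4) with $\delta_N\to0$,

$$|\widehat\beta-\beta|=O_p\left(\min\left\{\delta_N^{1/(2J)},\ \delta_N|\beta|^{1-2J}\right\}\right).\tag{3.1}$$

In particular, $\widehat\beta$ is consistent whenever $m\to\infty$, $m/N\to0$ and $p/N\to0$.

Suppose further that $|\beta|$ is bounded away from zero. If $N\ge pm^3$, then $\widehat\beta-\beta=O_p(m^{-1/2})$. If $N/(pm^3)\to\infty$, then the conditional law of $\sqrt m(\widehat\beta-\beta)$ given the first half is within $o_p(1)$ of $\mathcal N(0,\sigma_N^2)$ in bounded-Lipschitz distance. Here $\sigma_N^2=O_p(1)$ depends on the underlying law and on the first half.

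*Remark 1:* The theorem holds along every sequence of laws, so it is uniform over the model. It permits $m=\log\log p$, for example. Linearity of $g$ and $\ell$ is used only to bound the Vapnik–Chervonenkis (VC) dimension of their level sets.

The lower bounds use the *cell design*. In it, $W$ is uniform on the standard basis of $\mathbb R^p$, so that $W^{\mathrm T}\alpha$ is a separate intercept for each of $p$ categories or machines. Also, $R$ is independent of $(Y,W,T)$, and $1\le m\le N/2$.

We say that *error $c$ is unavoidable* in a class of laws if every estimator has error at least $c$, with probability at least $1/5$, under some law of the class with the cell design. In the next two theorems, $B$ is a sufficiently large constant depending only on $\tau$.

*Theorem 2:* In each of the following cases, an error $c>0$ not depending on $(N,m,p)$ is unavoidable, even if the law of $(Y,W)$ is known. Model (2.1) and all conditions that are not mentioned remain in force.

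(a) $\tau\ne1/2$, (C2) is dropped, and $m\le p^{L/(L+1)}$ for a fixed integer $L\ge1$. Here $c$ depends on $\tau$ and $L$.

(b) $\tau=1/2$, (C2) is dropped, and $m\le\sqrt p$.

(c) The bound $|T|\le1$ is replaced by $\mathrm E\exp(T^2/B^2)\le2$, and $m\le\sqrt p$.

(d) $T$ takes values in $[-1,1]^2$, with $\mathrm E\operatorname{Var}(T\mid W)\succeq B^{-1}I_2$ and $\beta\in\mathbb R^2$, and $m\le\sqrt p$.

*Theorem 3:* In the class defined by (2.1) and (C1)–(C4), the following statements hold.

(a) If $m\le\sqrt p$, error $cm^{-1/4}$ is unavoidable for some constant $c>0$, even if the law of $(Y,W)$ is known.

(b) If $Nm\le p/2$, error $1/2$ is unavoidable.

*Remark 2:* By part (a), the rate $m^{-1/2}$ in Theorem 1 cannot hold uniformly near $\beta=0$. By part (b), the requirement on $N$ is optimal up to a power of $m$.

Standard estimators attain the exponents in Theorem 2(a) and (b). We record this for completeness.

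*Proposition 1:* Assume (2.1), (C1) and (C3). Let $R$ be independent of $(Y,W,T)$, and let $\Sigma=\mathrm E[WW^{\mathrm T}]$ be invertible with $W^{\mathrm T}\Sigma^{-1}W\le Bp$.

(a) If $\tau=1/2$, the law of $(Y,W)$ is known and $m/\sqrt p\to\infty$, some estimator has error $O_p(m^{-1/2}+\sqrt p/m)$.

(b) If $m/(p\log 2p)\to\infty$, complete-case expectile regression has error $O_p(\sqrt{p/m})$.

*Remark 3:* Consider the setting of Proposition 1 with unlimited incomplete records. The number of complete cases needed for uniform consistency is then as follows.

| Assumption on the errors | Complete cases needed |
|---|---|
| Independent of the covariates, any $\tau$ | any $m\to\infty$ |
| Conditional expectile zero, $\tau=1/2$ | $p^{1/2+o(1)}$ |
| Conditional expectile zero, $\tau\ne1/2$ | $p^{1+o(1)}$ |

## IV. CALIBRATION ALGORITHM

We now construct $\mu_1,\ldots,\mu_J$, assuming $N>p$. Set

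$$\zeta=(p/N)^{1/5},\qquad M=(\log(1/\zeta))^{2/3},\qquad K=\lceil J/\zeta^2\rceil+1.$$

A bar denotes clipping to $[-M,M]$. Let $Z_j=(\overline Y/M)^j$. For a function $\nu:\mathbb R^p\to[-1,1]^J$, let $\mathcal C(\nu)$ be the class of all sets

$$\{w:\ \nu_j(w)\ge x_j\text{ for all }j,\ \ \theta_1^{\mathrm T}w\ge y_1,\ \ \theta_2^{\mathrm T}w\ge y_2\},\tag{4.1}$$

where $x_j,y_1,y_2\in\mathbb R$ and $\theta_1,\theta_2\in\mathbb R^p$. The two half-spaces account for the unknown functions $g$ and $\ell$.

**Algorithm 1** Calibration of the first $J$ moments

Initialize $\nu\equiv0$. Form $K$ disjoint blocks of size $n=\lfloor N/(2K)\rfloor$ from the first half.

1. **For** $k=1,\ldots,K$, carry out steps 2–4.
2. Search for $j\le J$, $\sigma\in\{-1,1\}$ and $G\in\mathcal C(\nu)$ such that the mean of $\sigma(Z_j-\nu_j(W))I(W\in G)$ over block $k$ exceeds $2\zeta$.
3. If there is no such triple, leave the loop.
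4. Otherwise, replace $\nu_j$ by $\nu_j+\sigma\zeta I_G$, clipped to $[-1,1]$.

**Return** $\mu_j=M^j\nu_j$ for $j=1,\ldots,J$.

Each block is used once and may be stored on its own machine. Each round adds $O(p)$ numbers to the description of $\nu$.

When $W$ is a vector of category indicators, step 2 simply collects the categories whose residual sum has the chosen sign. For general $W$, it is a weighted classification problem, and we do not claim a polynomial running time.

## V. DISCUSSION

When complete cases are scarce, the value of incomplete records depends sharply on the model. Under (C1)–(C4) they absorb the whole cost of dimension. Under a conditional expectile restriction alone, at a level other than $1/2$, they do not improve the worst-case exponent attained by complete-case regression.

Several questions remain. For $m\le\sqrt p$ and $N\ge pm^3$, we have placed the worst-case rate between $m^{-1/4}$ and $m^{-1/(4J)}$, but have not determined its exponent. The constants, including $J$, are large and have not been optimized. We report no numerical study. Theorem 1 concerns only the coefficient of the missing covariate, and it does not cover heavy-tailed errors. A computationally efficient first stage for general designs would be useful.

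## APPENDIX

Write $\delta_1=(p/N)^{1/6}$. In Lemmas 1–3 the assumptions of Theorem 1 hold and $N$ is large. Positive constants $C$ and $c$ may depend on $B$, $J$ and the fixed polynomial or exponent under discussion. By (C1) and (C3), $Y$ is sub-Gaussian with a constant depending only on $B$.

*Lemma 1:* There is an event, determined by the first half and with probability tending to one, on which the following holds. For every fixed polynomial $\phi$ in $(g,\mu_1,\ldots,\mu_J)$, every $j\le J$, every fixed even $r$, and all $u,u'$ in a fixed bounded interval,

$$\left|\mathrm E\left[(Y^j-\mu_j)\,\phi\,e^{u\mu_1+u'\ell}\right]\right|\le C\delta_1,\tag{A.1}$$

$$\mathrm E\mu_j^r\le\mathrm EY^{jr}+C\delta_1,\qquad \mathrm Ee^{u\mu_1}\le\mathrm Ee^{|uY|}+C\delta_1.\tag{A.2}$$

The expectations are over a new observation.

*Proof of Lemma 1:* Given the earlier blocks, $\nu$ is fixed and $\mathcal C(\nu)$ has VC dimension at most $Cp$. For a fixed bounded function multiplied by the indicators of such a class, the expected supremum of the error of a mean of $n$ observations is at most $C\sqrt{p/n}$ [20, Secs. 2.6 and 2.14]. Since $n\ge cN\zeta^2$, this is at most $C\zeta^{3/2}\le\zeta/2$.

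By the bounded differences inequality, the supremum exceeds $\zeta$ with probability at most $e^{-cn\zeta^2}\le e^{-c/\zeta}$. A union bound over $j$ and the $K$ rounds shows that, with probability tending to one, every block mean in step 2 is within $\zeta$ of its expectation. We work on this event.

At each update, $\mathrm E[\sigma(Z_j-\nu_j)I_G]>\zeta$. Hence $\sum_j\mathrm E(Z_j-\nu_j)^2$ falls by at least $2\zeta^2-\zeta^2=\zeta^2$, since clipping can only decrease it. This sum starts at no more than $J$, so the algorithm leaves the loop through step 3. At that time,

$$|\mathrm E[(Z_j-\nu_j)I_G]|\le3\zeta\quad\text{for all }j\text{ and all }G\in\mathcal C(\nu).\tag{A.3}$$

It suffices to consider a monomial $\phi$. The function $\phi(\overline g,\mu)e^{u\mu_1+u'\overline\ell}$ is a product of $J+2$ smooth functions of one variable. On its range $[x_0,x_1]$, write each factor as

$$h(x)=h(x_0)+\int_{x_0}^{x_1}h'(y)I(x\ge y)\,dy.$$

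This represents the product as a signed mixture of indicators of the sets (4.1). Because $|\mu_j|\le M^j$ and $|\overline g|,|\overline\ell|\le M$, the mixture has total variation at most $Ce^{CM}$. By (A.3),

$$\left|\mathrm E\left[(\overline Y^j-\mu_j)\phi(\overline g,\mu)e^{u\mu_1+u'\overline\ell}\right]\right|\le Ce^{CM}\zeta\le C\zeta^{5/6}=C\delta_1.\tag{A.4}$$

For convex $h$, we have $h(\mu_j)\le h(\overline Y^j)-h'(\mu_j)(\overline Y^j-\mu_j)$. Taking $h(x)=x^r$, or $h(x)=e^{ux}$ with $j=1$, and using (A.4) gives (A.2).

Finally, clipping changes one of $Y,g,\ell$ with probability at most $Ce^{-cM^2}\le C\zeta^2$. By (A.2) and Hölder's inequality, the integrands in (A.1) and (A.4) have bounded second moments. The Cauchy–Schwarz inequality now gives (A.1). ∎

From now on we condition on a first half in this event. Define

$$a=e^{\ell+\gamma\mu_1},\qquad \mathrm E_a\phi=\mathrm E[a\phi]/\mathrm Ea.$$

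*Lemma 2:* (i) Under $\mathrm E_a$, the error $\epsilon$ keeps its law and is independent of $(W,T)$. Every fixed moment of $(Y,g,\mu_1,\ldots,\mu_J)$ is bounded. Moreover, $\mathrm E_a\operatorname{Var}(T\mid W)\ge v$ for some $v\in(0,1/2]$ depending only on $B$, and

$$|\mathrm E_a[(Y^j-\mu_j)\phi]|\le C\delta_1\tag{A.5}$$

for $j\le J$ and every fixed polynomial $\phi$ in $(g,\mu)$.

(ii) We have $\widehat\gamma-\gamma=O_p(\delta_N)$. For every fixed polynomial $\phi$ in $(T,Y,\mu)$, we have $\widehat{\mathrm E}\phi=\mathrm E_a\phi+O_p(\delta_N)$.

*Proof of Lemma 2:* (i) The weight $a$ depends on the observation only through $W$, so the law of $(T,\epsilon)$ given $W$ is unchanged. By (A.2), for large $N$,

$$\mathrm Ea^{\pm1}\le(\mathrm Ee^{2|\ell|})^{1/2}(\mathrm Ee^{2B|Y|}+1)^{1/2}\le C_B,$$

where $C_B$ depends on $B$ but not on $J$. In particular, $\mathrm Ea\ge1/C_B$. The moment bounds and (A.5) follow from Lemma 1.

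Put $V=\operatorname{Var}(T\mid W)\le1$. Then $B^{-2}\le(\mathrm EV)^2\le\mathrm E[aV]\,\mathrm Ea^{-1}$. We may therefore take $v=\min\{1/2,(BC_B)^{-2}\}$.

(ii) Let $\pi=P(R=1\mid Y,W,T)$ and $H=e^{\ell+\gamma Y}$. Then $\pi/\pi_0=H/(1+\pi_0H)$. By (C3) and (C4), $m\asymp N\pi_0$ and $|\pi/\pi_0-H|\le\pi_0H^2$.

Let $N_2$ be the size of the second half, and put $S[\phi]=(N_2\pi_0)^{-1}\sum_{i\in\mathcal I}\phi_i$. If $\phi$ has a bounded fourth moment, then

$$\mathrm ES[\phi]=\mathrm E[H\phi]+O(m/N),\qquad \operatorname{Var}S[\phi]=O(1/m).\tag{A.6}$$

Note that $He^{-\gamma U}=a$. The derivative of $u\mapsto S[e^{-uU}]$ at $\gamma$ is therefore $-\mathrm E[aU]+O_p(\delta_N)$, which is $O_p(\delta_N)$ by (A.1).

On $[-2B,2B]$, the second derivative is at least

$$S[U^2e^{-2B|U|}]=\mathrm E[HU^2e^{-2B|U|}]+O_p(\delta_N).$$

This expectation is bounded below, because $\mathrm EU^2\ge\operatorname{Var}(\epsilon)\ge1/B$ and

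$$(\mathrm EU^2)^2\le\mathrm E[HU^2e^{-2B|U|}]\;\mathrm E[H^{-1}U^2e^{2B|U|}].$$

Hence $\widehat\gamma-\gamma=O_p(\delta_N)$. Also,

$$|S[e^{-\widehat\gamma U}\phi]-S[e^{-\gamma U}\phi]|\le|\widehat\gamma-\gamma|\,S[|U\phi|e^{2B|U|}]=O_p(\delta_N).$$

Applying (A.6) to the numerator and denominator in (2.4) completes the proof. ∎

Let $A_j,D_j,\Psi$ and $\lambda$ be the quantities of Section II with $\mathrm E_a$ in place of $\widehat{\mathrm E}$.

*Lemma 3:* We have

$$\|\Psi(\beta)\|_2\le C\delta_1,\qquad |\lambda|\le|\beta|+C\sqrt{\delta_1},\qquad v\beta^2-C\delta_1\le\beta\lambda\le\beta^2+C\delta_1.\tag{A.7}$$

If $\beta\ne0$ and $b/\beta\in[v/4,4/v]$, then

$$\|\Psi(b)\|_2\ge c|\beta|^{2J-1}|b-\beta|-C\delta_1.\tag{A.8}$$

*Proof of Lemma 3:* The symbol $\approx$ means that all coefficients agree up to $O(\delta_1)$. Let $f(z)=\log\mathrm Ee^{z\epsilon}=\sum_jf_jz^j/j!$, and define

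$$\Lambda(z)=\log\mu(z)-gz-f(z)=\sum_{j=1}^J\Lambda_jz^j/j!.$$

Thus $\Lambda_1=\mu_1-g-f_1$, and $\Lambda_j=\kappa_j-f_j$ for $j\ge2$.

*Step 1: A basic identity.* We have $s\beta T+tY=-sg+(s+t)(g+\beta T)+t\epsilon$. Let $\phi$ be a polynomial in $(g,\mu)$ of fixed degree and with bounded coefficients. Independence of $\epsilon$, followed by (A.5), gives

$$\begin{aligned}\mathrm E_a[\phi\,e^{s\beta T+tY}]&=e^{f(t)-f(s+t)}\,\mathrm E_a[\phi\,e^{-sg}e^{(s+t)Y}]\\&\approx e^{f(t)-f(s+t)}\,\mathrm E_a[\phi\,e^{-sg}\mu(s+t)]\\&=\mathrm E_a[\phi\,e^{tg+f(t)+\Lambda(s+t)}].\end{aligned}\tag{A.9}$$

We may replace $s$ by $xs$ for bounded $x$. By linearity, $\phi$ may then also be a series with such polynomials as coefficients.

Take $\phi/\mu(t)$ in place of $\phi$. The right side becomes $\mathrm E_a[\phi\,e^{\Lambda(s+t)-\Lambda(t)}]$. Comparing coefficients of $st^{j-1}$ yields

$$\beta\,\mathrm E_a[\phi\,TQ_{j-1}]\approx\mathrm E_a[\phi\Lambda_j],\qquad 1\le j\le J.\tag{A.10}$$

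*Step 2: Second moments.* Let $\sigma^2=\mathrm E_a(\beta T-\Lambda_1)^2$. Since $\Lambda_1$ is a function of $W$, we have $\sigma^2\ge v\beta^2$. By (A.9) with $t=0$,

$$\mathrm E_a(\beta T)^2\approx\mathrm E_a[\Lambda_2+\Lambda_1^2],\qquad \mathrm E_a[\beta T\Lambda_1]\approx\mathrm E_a\Lambda_1^2.$$

Hence $\sigma^2\approx\mathrm E_a\Lambda_2\le\beta^2+C\delta_1$. Since $Q_1=U$, (A.10) gives $\beta\lambda\approx\sigma^2$. Also, $U=\beta T-\Lambda_1+(\epsilon-f_1)$, so $\lambda=\mathrm E_a[T(\beta T-\Lambda_1)]$ and $|\lambda|\le\sigma$. This proves the last two claims in (A.7).

*Step 3: The estimating functions.* Put $b=x\beta$ with $x\in[v/4,4/v]$, and let

$$\omega^2=\max_{2\le j\le J}\operatorname{Var}_a(\kappa_j),\qquad \chi=\max_{3\le j\le J}|\mathrm E_a\Lambda_j|.$$

Taking $\phi=\kappa_j-\mathrm E_a\kappa_j$ in (A.10) gives

$$A_j(b)=(x-1)\operatorname{Var}_a(\kappa_j)+O(\delta_1).\tag{A.11}$$

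Next, (A.9) gives

$$\mathrm E_a\left[\frac{e^{sbT+tY}}{\mu(s+t)}\right]\approx e^{f(t)-f(s+t)}\,\mathrm E_a\left[e^{-sg+\Lambda(xs+t)-\Lambda(s+t)}\right].\tag{A.12}$$

Write $\Lambda(z)=\Lambda_1z+\Lambda^0(z)+\widetilde\Lambda(z)$, where

$$\Lambda^0(z)=\sum_{j\ge2}(\mathrm E_a\Lambda_j)\frac{z^j}{j!},\qquad \widetilde\Lambda(z)=\sum_{j\ge2}(\kappa_j-\mathrm E_a\kappa_j)\frac{z^j}{j!}.$$

Each coefficient of $\widetilde\Lambda(xs+t)-\widetilde\Lambda(s+t)$ is a bounded multiple of $(x-1)(\kappa_j-\mathrm E_a\kappa_j)$. By the Cauchy–Schwarz inequality and the moment bounds, deleting this difference changes each coefficient on the right of (A.12) by $O(|x-1|\omega)$.

The coefficients of the logarithm of a series with constant term one are polynomials in the original coefficients. Therefore, up to $O(|x-1|\omega+\delta_1)$, the logarithm of the left side of (A.12) equals

$$f(t)-f(s+t)+\Lambda^0(xs+t)-\Lambda^0(s+t)+\log\mathrm E_ae^{s((x-1)\Lambda_1-g)}.$$

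For $j\ge3$, the operator in (2.6) annihilates functions of $s$ alone, of $t$ alone, and of $s+t$ alone. Only $\Lambda^0(xs+t)$ contributes, and so

$$D_j(b)=x(x-1)\mathrm E_a\Lambda_j+O(|x-1|\omega+\delta_1).\tag{A.13}$$

Setting $x=1$ in (A.11) and (A.13) proves the first claim in (A.7).

*Step 4: The two families cannot both degenerate.* Take $\phi=1$ and $t=0$ in (A.9), and compare coefficients of $s^J$. Replacing $\Lambda(s)$ by $\Lambda_1s+\sigma^2s^2/2$ costs $O(\chi+\omega+\delta_1)$. With an independent standard normal variable $Z$, we obtain

$$\mathrm E_a(\beta T)^J=\mathrm E_a(\Lambda_1+\sigma Z)^J+O(\chi+\omega+\delta_1).$$

The left side is at most $|\beta|^J$. Because $J$ is even, the expectation on the right is at least $\sigma^J(J-1)!!$, which is at least $2|\beta|^J$ by (2.3). Consequently,

$$\chi+\omega\ge c|\beta|^J-C\delta_1.\tag{A.14}$$

If $|\beta|^J$ is at most a constant multiple of $\delta_1$, then (A.8) holds after enlarging $C$. Otherwise, (A.14) gives $\chi+\omega\ge c_0|\beta|^J$. Choose $c_1>0$ sufficiently small.

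- If $\omega\le c_1|\beta|^J$, then (A.13) gives $\max_j|D_j(b)|\ge c|x-1||\beta|^J-C\delta_1$.
- If $\omega>c_1|\beta|^J$, then (A.11) gives $\max_j|A_j(b)|\ge c|x-1||\beta|^{2J}-C\delta_1$.

Since $|\beta|\le B$, both cases imply (A.8). ∎

*Proof of Theorem 1:* By Lemmas 1 and 2, with probability as close to one as desired,

$$|\widehat\lambda-\lambda|\le\delta,\qquad \sup_{b\in\widehat{\mathcal B}}\|\widehat\Psi(b)-\Psi(b)\|_2\le\delta,$$

where $\delta\ge\delta_N$ is a sufficiently large constant multiple of $\delta_N$. Let $C_1$ be a large constant.

Suppose that $|\beta|^{2J}\le C_1\delta$. By (A.7),

$$|\widehat\beta-\beta|\le(2/v)|\widehat\lambda|+|\beta|\le C(|\beta|+\sqrt\delta)\le C\delta^{1/(2J)}.$$

Suppose instead that $|\beta|^{2J}>C_1\delta$. Then $\delta/\beta^2$ is small, and (A.7) gives $\widehat\lambda/\beta\in[v/2,2]$. Hence $\beta\in\widehat{\mathcal B}$, and every $b\in\widehat{\mathcal B}$ satisfies $b/\beta\in[v/4,4/v]$. By the definition of $\widehat\beta$,

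$$\|\Psi(\widehat\beta)\|_2\le\|\Psi(\beta)\|_2+2\delta\le C\delta.$$

Now (A.8) gives $|\widehat\beta-\beta|\le C\delta|\beta|^{1-2J}$. In each case the bound obtained is, up to a constant, the smaller term in (3.1). This proves (3.1). If $N\ge pm^3$, then $\delta_N=O(m^{-1/2})$, which gives the stated rate.

It remains to prove normality. Here $\delta_1+m/N=o(m^{-1/2})$. Applying (A.7) and (A.8) at $b=\beta+\sqrt{\delta_1}$ shows that $\|\Psi'(\beta)\|_2\ge c$. Also, $\beta/\widehat\lambda\in[1-o_p(1),1/v+o_p(1)]$. Thus $\widehat\beta$ and $\widehat\gamma$ are interior minimizers with probability tending to one. Their first-order conditions give

$$\widehat\gamma-\gamma=\frac{S[e^{-\gamma U}U]}{\mathrm E[aU^2]}+o_p(m^{-1/2}),\qquad \widehat\beta-\beta=-\frac{\Psi'(\beta)^{\mathrm T}\widehat\Psi(\beta)}{\|\Psi'(\beta)\|_2^2}+o_p(m^{-1/2}).$$

Expand $\widehat\Psi(\beta)$ to first order in $\widehat\gamma$ and in the finitely many sums $S[e^{-\gamma U}\phi]$. By (A.1), (A.6) and (A.7), all bias terms are $o(m^{-1/2})$. Therefore

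$$\widehat\beta-\beta=S[\phi_N]-\mathrm ES[\phi_N]+o_p(m^{-1/2}),$$

where $\phi_N$ is $e^{-\gamma U}$ times a polynomial of fixed degree with bounded coefficients. After multiplication by $\sqrt m$, the leading term is a sum of independent centered variables. Their total variance $\sigma_N^2$ is $O(1)$, and their third absolute moments sum to $O(m^{-1/2})$. Lyapunov's theorem completes the proof. ∎

The lower bounds compare two mixtures with matching moments, a device used, for example, in [22]. Under each of two priors, every cell independently receives a random *type*, which specifies the law of $(T,Y)$ in that cell. All types under one prior have the same slope. If the two mixture laws of the data are at total variation distance $d$, then under one of the priors any estimator errs by at least half the distance between the slopes with probability at least $(1-d)/2$.

*Lemma 4:* Suppose that $Y$ has the same law under all types of both priors. Suppose also that $L$ complete cases from one cell have the same mixture law under both priors. Then, for every $N$,

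$$d\le\frac{m^{L+1}}{(L+1)!\,p^L}.$$

*Proof of Lemma 4:* Condition on all $(W_i,R_i)$. The incomplete cases have a law that does not depend on the types. If no cell has more than $L$ complete cases, the two conditional mixture laws therefore coincide. The complementary event has probability at most $p\binom N{L+1}(m/(Np))^{L+1}$. ∎

*Proof of Theorem 2:* In each case Lemma 4 will give $d\le1/2$. The law of $(Y,W)$ is the same throughout each construction, so revealing it does not help.

(a) Let $Y$ be uniform on $[-1,1]$. For a function $r$ with $|r|\le1$, let

$$P(T=t\mid Y=y)=\tfrac12(1+t\,r(y)),\qquad t=\pm1.\tag{A.15}$$

Put $\psi(u)=\rho_\tau'(u)/2=(1-\tau)u+(2\tau-1)u_+$, and define

$$H_t(z)=\int_{-1}^1(1+ty/2)\,\psi(y-z)\,dy.$$

On $(-1,1)$, $H_t$ is a polynomial with a unique zero $z_t$. The two zeros differ, because $H_1(z)-H_{-1}(z)=\int_{-1}^1y\,\psi(y-z)\,dy>0$.

Choose smooth functions $G_1$ and $G_{-1}$, supported in disjoint compact neighborhoods of $z_1$ and $z_{-1}$ inside $(-1,1)$, such that for small $u$,

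$$G_1(z_1+u)=-\frac{H_1(z_1+u)}{e^u-1},\qquad G_{-1}(z_{-1}+u)=\frac{H_{-1}(z_{-1}+u)}{u}.$$

The singularities at $u=0$ are removable. For small $x\in\mathbb R^2$, define the type

$$r_x(y)=\frac y2+\frac{x_1G_1''(y)+x_2G_{-1}''(y)}{2\tau-1}.$$

Then $|r_x|\le1$ and $\int_{-1}^1r_x=0$, so $\operatorname{Var}(T\mid W)=1$. Integration by parts gives $\int G_t''(y)\psi(y-z)\,dy=(2\tau-1)G_t(z)$. Hence the $\tau$th expectile of $Y$ given $T=t$ is the unique root of

$$H_t(z)+t\,\{x_1G_1(z)+x_2G_{-1}(z)\}=0.$$

For small $u$ and $h$, take $x(u,h)=(e^{u+h}-1,\ u)$. The roots are $z_1+u+h$ for $t=1$ and $z_{-1}+u$ for $t=-1$. Thus (2.1) holds with an intercept depending on $u$ and with slope

$$\beta=(z_1-z_{-1}+h)/2.$$

The intercepts and errors are bounded. The conditional density of $Y$ is at most one, so $\operatorname{Var}(\epsilon)\ge1/12$.

The functions $(e^u-1)^iu^j$, $0\le i,j\le L$, are linearly independent on every interval. We can therefore choose $(L+1)^2$ small points $u_l$ such that the square matrix

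$$\mathsf M(h)=\left[x_1(u_l,h)^i\,x_2(u_l,h)^j\right]_{(i,j),\,l}$$

is invertible at $h=0$. Let $w(0)$ be the uniform probability vector, and put $w(h)=\mathsf M(h)^{-1}\mathsf M(0)w(0)$. For a sufficiently small fixed $h>0$, its entries are positive by continuity. They sum to one because of the row $(i,j)=(0,0)$.

Let the first prior give mass $w_l(0)$ to $x(u_l,0)$, and let the second give mass $w_l(h)$ to $x(u_l,h)$. By (A.15), the likelihood of $L$ complete cases is a polynomial of degree at most $L$ in $x$. Its two prior means agree, so Lemma 4 applies. The slopes differ by $h/2$.

(b) Use (A.15) with $r(y)=x+y/2$. Then $\mathrm E[Y\mid T=t]=t/\{6(1+tx)\}$, so the slope is $1/\{6(1-x^2)\}$. Let $x=0$ under the first prior, and let $x=\pm1/4$ with equal probabilities under the second. One complete case has the same mixture law under both, while the slopes are $1/6$ and $8/45$. Apply Lemma 4 with $L=1$.

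In the remaining constructions the noise is independent of the covariates. We move its $\tau$th expectile into the cell intercept so that (2.1) holds.

(c) Let $\xi,\eta,e$ be independent centered normal variables, with $\xi$ as the type. Put $T=\xi+\eta$ and $Y=\beta\eta+e=-\beta\xi+\beta T+e$. For the two priors take

$$(\operatorname{Var}\xi,\ \operatorname{Var}\eta,\ \beta,\ \operatorname{Var}e)=(2,1,1,1)\quad\text{and}\quad(1,2,\tfrac12,\tfrac32).$$

In every cell, $Y\sim\mathcal N(0,2)$. Under both mixtures, $(T,Y)$ is normal with variances $3$ and $2$ and covariance $1$. Lemma 4 applies with $L=1$.

For $Z=g$ and $Z=T$, the prior mean of $\mathrm E\exp(Z^2/B^2)-1$ tends to zero as $B\to\infty$. By Markov's inequality, for large $B$ the tail conditions fail with prior probability at most $1/20$. The error probability within the class is therefore at least $1/4-1/20=1/5$.

(d) Let $\xi_1,\xi_2,\xi_3$ be independent and uniform on $\{\pm1/2\}$, and let $e\sim\mathcal N(0,1)$ be independent of them. Put

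$$T=(\xi_1+\xi_2,\ \xi_1+\xi_3),\qquad Y=\xi_1+e.$$

Under the first prior the type is $\xi_2$, and $Y=-\xi_2+T_1+e$. Under the second it is $\xi_3$, and $Y=-\xi_3+T_2+e$. The slopes are $(1,0)$ and $(0,1)$. In both cases the within-cell covariance of $T$ is nonsingular, and Lemma 4 applies with $L=1$. ∎

*Proof of Theorem 3:* (a) Let $\xi_i,\xi_i'$, $i=1,2,3$, be independent and uniform on $\{\pm1/3\}$, and let $e\sim\mathcal N(0,1)$ be independent of them. Put $T=\xi_1+\xi_2+\xi_3$. For small $b>0$, consider two priors.

- The type is $(\xi_2,\xi_3)$ and $Y=2b\xi_1+\{b(\xi_2'+\xi_3')+e\}$, so that $\beta=2b$.
- The type is $\xi_1$ and $Y=b(\xi_2+\xi_3)+\{2b\xi_1'+e\}$, so that $\beta=b$.

The law of $Y$ is the same in every cell under both priors. Under either mixture, given $T$, the response is a standard normal variable plus an independent shift of size $O(b)$ with mean $2bT/3$. Its density relative to $\mathcal N(0,1)$ is

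$$1+2bTy/3+O\left(b^2(1+y^2)e^{|y|}\right),$$

and is at least $ce^{-|y|}$. The squared Hellinger distance between the two laws of one complete case is therefore $O(b^4)$.

Conditioning as in Lemma 4 gives $d\le m^2/(2p)+C\sqrt m\,b^2$. With $b=cm^{-1/4}$ and $c$ small, $d\le3/5$.

(b) Let $\xi_1,\xi_2,\xi_1',\xi_2'$ be independent and uniform on $\{\pm1/2\}$, let $e$ be as above, and put $T=\xi_1+\xi_2$.

- The type is $(\xi_2,\xi_2')$ and $Y=\xi_1+\xi_2'+e$, so that $\beta=1$.
- The type is $\xi_2$ and $Y=\xi_2+\xi_1'+e$, so that $\beta=0$.

A cell containing only incomplete cases has the same mixture law under both priors. So does a cell containing one complete case and nothing else. Some complete case shares its cell with another record with probability at most $mN/p\le1/2$. Hence $d\le1/2$. ∎

*Proof of Proposition 1:* Condition on the number of complete cases, which is $m(1+o_p(1))$. Let $S$ be the linear projection of $T$ on $W$, and let $\eta=T-S$. Then $\mathrm E\eta^2\ge1/B$ and $\mathrm ES^2\le1$.

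(a) Let $Y^\circ$ be the residual of $Y$ from its known linear projection on $W$. Then

$$\beta=\frac{\mathrm E[TY^\circ]}{\mathrm ET^2-\mathrm ES^2}.$$

Estimate $\mathrm E[TY^\circ]$ and $\mathrm ET^2$ by sample means. Following [4], [11], estimate $\mathrm ES^2$ by the U-statistic with kernel $T_iT_jW_i^{\mathrm T}\Sigma^{-1}W_j$. This kernel has second moment at most $p$, and its conditional mean $T_iS_i$ has second moment at most one. The variance is therefore $O(1/m+p/m^2)$.

(b) The whitened regressor $X=(\Sigma^{-1/2}W,\ \eta/\sqrt{\mathrm E\eta^2})$ satisfies $\|X\|_2^2\le Cp$. By the matrix Chernoff inequality [19], its sample second-moment matrix has least eigenvalue at least $1/2$, except with probability at most $(p+1)e^{-cm/p}\to0$. The empirical loss based on (1.1) is then strongly convex with constant $\min(\tau,1-\tau)$. Its gradient at the true parameter has mean zero and norm $O_p(\sqrt{p/m})$. The same bound follows for the error of the minimizer, and hence for the coefficient of $T$. ∎

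## REFERENCES

[1] M. Celentano and M. J. Wainwright, "Challenges of the inconsistency regime: Novel debiasing methods for missing data models," 2023, *arXiv:2309.01362*.

[2] W. Chang and A. K. Kuchibhotla, "Sharp debiasing for smooth functional estimation in Banach spaces," 2026, *arXiv:2604.01470*.

[3] X. Chen, L. Liu, and R. Mukherjee, "Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics," 2024, *arXiv:2408.06103*.

[4] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, vol. 101, pp. 269–284, 2014.

[5] R. C. Geary, "Inherent relations between random variables," *Proc. Roy. Irish Acad. A*, vol. 47, pp. 63–76, 1942.

[6] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *Proc. ICML*, 2018.

[7] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Stat. Assoc.*, vol. 114, pp. 668–681, 2019.

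[8] C. Jung, C. Lee, M. Pai, A. Roth, and R. Vohra, "Moment multicalibration for uncertainty estimation," in *Proc. COLT*, 2021.

[9] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold, "Universal adaptability: Target-independent inference that competes with propensity scoring," *Proc. Nat. Acad. Sci. USA*, vol. 119, no. 4, 2022.

[10] Y. Kivva, S. Salehkaleybar, and N. Kiyavash, "A cross-moment approach for causal effect estimation," in *Proc. NeurIPS*, 2023.

[11] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Proc. NeurIPS*, 2018.

[12] A. Lewbel, "Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models," *J. Bus. Econ. Stat.*, vol. 30, pp. 67–80, 2012.

[13] W. K. Newey and J. L. Powell, "Asymmetric least squares estimation and testing," *Econometrica*, vol. 55, pp. 819–847, 1987.

[14] A. B. Owen, "Infinitely imbalanced logistic regression," *J. Mach. Learn. Res.*, vol. 8, pp. 761–773, 2007.

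[15] Y. Pan, Z. Liu, and W. Cai, "Large-scale expectile regression with covariates missing at random," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.2970741.

[16] O. Reiersøl, "Identifiability of a linear relation between variables which are subject to error," *Econometrica*, vol. 18, pp. 375–389, 1950.

[17] B. M. Risebrow and T. B. Berrett, "Semi-supervised linear regression with missing covariates," 2026, *arXiv:2602.13729*.

[18] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Stat. Assoc.*, vol. 89, pp. 846–866, 1994.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[20] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. New York, NY, USA: Springer, 1996.

[21] N. Verzelen and E. Gassiat, "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, vol. 24, pp. 3683–3710, 2018.

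[22] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, pp. 3702–3720, 2016.
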